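# A Short, Game-Free Separation of $k$-MultisetWL from $(k-1)$-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks (GNNs) are usually measured against the $k$-dimensional Weisfeiler-Leman ($k$-WL) tests, which color ordered tuples of nodes. Discarding the order makes these tests much cheaper, but it might also destroy their power. Zhao, Härtel, Shah and Akoglu showed that much of the power survives: for every $k\ge3$, their $k$-MultisetWL distinguishes two graphs that $(k-1)$-WL does not. Their proof introduces a new pebble game and imports a lower bound proved with a second game. We give a short proof of both halves of the theorem from the definitions alone. On a known pair of parity graphs, one half is a clique count at iteration 0. The other half follows from a single lemma about one aggregation step. The same lemma shows that the $(k,c)(\le)$-SetWL hierarchy is strict in $k$ for every $c$.

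## 1 Introduction

Message passing neural networks distinguish no more graphs than color refinement does [2, 3]. The $k$-WL hierarchy is the standard route to stronger models, but it maintains a color for each of the $n^k$ tuples of an $n$-node graph. Zhao et al. [1] reduce this cost by passing from tuples to multisets, and then to sets of at most $k$ nodes that induce at most $c$ components. Their central expressiveness guarantee [1, Theorem 2] is that $k$-MultisetWL distinguishes some pair of graphs on which $(k-1)$-WL fails.

The proof of this guarantee has many parts. It builds colored Cai-Fürer-Immerman (CFI) graphs [4] and describes their automorphisms. It then defines a doubly bijective pebble game, proves that this game characterizes $k$-MultisetWL, and gives a winning strategy. The failure of $(k-1)$-WL is quoted from Grohe and Otto [5], and rests on another game and its characterization theorem.

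**Present Work.** We prove the full theorem, including the failure of $(k-1)$-WL, without using any outside result. **First**, we take a known variant of the CFI graphs in which one graph has a $k$-clique and the other does not. The initial colors of $k$-MultisetWL already detect this, so its update rule needs no analysis (Sec. 3.2). **Second**, we compare one even graph with $k$ odd graphs at once, and always compare a tuple with *itself*. The resulting property of colorings is preserved by aggregation, through a chain of two equalities. This replaces the game, its characterization theorem and the strategy (Sec. 3.3). **Third**, the argument does not depend on a particular update rule, so it also separates consecutive levels of the set hierarchy (Sec. 3.4).

## 2 Related Work

**Parity graphs.** The graphs we use are not new. Parity gadgets, and the idea of moving the odd gadget away from the nodes under inspection, are due to Cai et al. [4]. Our graphs are those of Roberson [7, Definition 3.1] over a complete base graph, and the maps in Lemma 1(b) appear in the proof of his Lemma 3.2. Morris et al. [8] tell CFI graphs over complete base graphs apart by distance-two cliques. Yan et al. [9, Appendix B] use the same pair of graphs as we do in their study of substructure counting. We claim no novelty for Lemma 1.

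**Proofs of indistinguishability.** The usual method is Hella's bijective pebble game [6]. Neuen [11], following Dawar and Richerby [10], derives a strategy for it from a cops-and-robber game. Barceló et al. [12] and Curticapean et al. [13] also argue through the bijective game. A second method, used in [15], combines Dvořák's homomorphism counts [14] with linear duality and tree decompositions.

The closest and shortest earlier argument we know is that of Yan et al. [9, Lemma B.4]. It invokes the equivalence between WL and the bijective game, and then renames the odd graph during play to keep its odd part free of pebbles. Our Lemma 2 uses the same underlying move, but only once and on fixed graphs. No renaming is carried between rounds, and the equivalence theorem is not needed. Viewing a GNN as a composition of aggregations over boundedly many variables is familiar from Geerts and Reutter [16].

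**Sparse hierarchies.** Morris et al. [17] prove strictness in $k$ for a hierarchy on connected tuples. For sets, Zhao et al. [1] prove monotonicity in $k$ and $c$, and remark that their separation carries over when $c=k$. The $k$ nodes chosen in their strategy are pairwise non-adjacent, whereas a clique is available already for $c=1$.

## 3 A game-free separation: $k$-MultisetWL versus $(k-1)$-WL

We recall the two tests and state the theorem (Sec. 3.1), define the graphs (Sec. 3.2), and state the key lemma (Sec. 3.3). An extension to sets follows (Sec. 3.4). The proofs are in Appendix A.

**Notation:** Graphs are finite, simple and undirected. Our examples are uncolored, that is, all their nodes have the same label. We write $[k]=\{1,\dots,k\}$, and $\{\!\{\cdot\}\!\}$ for a multiset. For a tuple $\vec v$, the tuple $\vec v[x/r]$ has $x$ in place of the $r$-th entry. The hash functions in [1] are injective and shared between graphs, so we omit them.

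### 3.1 Preliminaries: the Tuple and Multiset Tests

We follow the conventions of [1]. The *atomic type* of a tuple records which pairs of positions hold equal nodes and which hold adjacent nodes. The $\ell$-WL test gives each $\vec v\in V(G)^\ell$ its atomic type as initial color $wl^{(0)}(G,\vec v)$, and updates by

$$
wl^{(t+1)}(G,\vec v)=\Big(wl^{(t)}(G,\vec v),\ \big(\{\!\{\,wl^{(t)}(G,\vec v[x/r])\mid x\in V(G)\,\}\!\}\big)_{r\in[\ell]}\Big). \tag{1}
$$

The $k$-MultisetWL test colors $k$-multisets of nodes. The initial color of a multiset is the multiset of atomic types of its orderings. The update is (1) with multisets in place of tuples, and with the $k$ collections of colors left unordered.

In either test, the *graph color* at iteration $t$ is the multiset of all colors at that iteration. The test *distinguishes* two graphs if their graph colors differ at some iteration. Each color contains its predecessor, so a difference persists at all later iterations.

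**Theorem 1** (Zhao et al. [1, Theorem 2]). *For every $k\ge3$, there are two graphs that $k$-MultisetWL distinguishes and $(k-1)$-WL does not.*

Our proof gives slightly more. The graphs are uncolored, have $k2^{k-2}$ nodes each, and are distinguished at iteration 0. Those in [1] are colored and have $k(k-1)$ additional nodes.

### 3.2 From Strategies to Cliques: Removing the Multiset Game

Fix $k\ge3$. Consider all pairs $(i,S)$ with $i\in[k]$ and $S\subseteq[k]\setminus\{i\}$, and say that $(i,S)$ lies in *part* $i$. Two pairs in the same part are never adjacent. For $i\ne j$, the pairs $(i,S)$ and $(j,T)$ are adjacent exactly when

$$
j\in S\iff i\in T. \tag{2}
$$

Let $G_0$ be the graph induced on the pairs with $|S|$ even. For $i\in[k]$, let $G_i$ be defined in the same way, except that part $i$ consists of the pairs with $|S|$ odd. Thus **$G_0$ and $G_i$ are identical outside part $i$**. The two graphs for Theorem 1 are $G_0$ and $G_1$. When $k=3$, they are two disjoint triangles and a 6-cycle.

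**Lemma 1.**

- *(a) $G_0$ contains a $k$-clique, and $G_1$ does not.*
- *(b) For distinct $i,j\in[k]$, there is an isomorphism $G_j\to G_i$ that keeps every node in its part and fixes all nodes outside parts $i$ and $j$.*

### 3.3 From Pebbles to Aggregation: Removing the Tuple Game

For $\ell\ge0$, an *$\ell$-ary invariant* is a function $f(G,\vec v)$ of a graph and an $\ell$-tuple of its nodes that is preserved by isomorphisms. A tuple *avoids* a part if none of its entries lies there. We call an invariant $f$ **blind** if

$$
f(G_0,\vec v)=f(G_i,\vec v)\quad\text{for all } i\in[k]\text{ and all }\vec v\in V(G_0)^\ell\text{ that avoid part } i. \tag{3}
$$

In words, $f$ cannot see the parity of a part that the tuple avoids. Two facts are immediate.

- **(B1)** The atomic type is blind, because $G_0$ and $G_i$ are identical outside part $i$.
- **(B2)** Any function of blind invariants, each evaluated on fixed positions of $\vec v$, is blind. Indeed, if $\vec v$ avoids a part, then so do its subtuples.

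The only other operation in (1) is *aggregation* over one position. For the last position, it turns an $\ell$-ary invariant $f$ into the $(\ell-1)$-ary invariant

$$
Af(G,\vec u)=\{\!\{\,f(G,\vec u,x)\mid x\in V(G)\,\}\!\}.
$$

Aggregation over any other position is defined likewise.

**Lemma 2.** *Let $f$ be a blind $\ell$-ary invariant with $1\le\ell\le k-1$. Then aggregating $f$ over any position gives a blind invariant. Consequently, the multiset $\{\!\{f(G,\vec v)\mid\vec v\in V(G)^\ell\}\!\}$ is the same for $G=G_0$ and $G=G_1$.*

By (B1), (B2) and Lemma 2, every coloring computed by $(k-1)$-WL is blind. Together with Lemma 1(a), this gives Theorem 1.

### 3.4 Set version of the separation

This subsection is not needed for Theorem 1. In $(\ell,c)(\le)$-SetWL [1, Secs. 3.3–3.4], call a nonempty node set *admissible* if it has at most $\ell$ nodes and induces at most $c$ components. Only admissible sets are colored, initially by the isomorphism type of their induced subgraph.

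For any node set $U$, let $N^{(t)}(G,U)$ be the multiset of iteration-$t$ colors of the admissible sets $U\cup\{x\}$ with $x\notin U$. The next color of an admissible set $W$ consists of:

1. the current color of $W$;
2. the multiset $N^{(t)}(G,W)$;
3. the multiset of current colors of the admissible sets $W\setminus\{y\}$, for $y\in W$;
4. the multiset, over $y\in W$, of $N^{(t)}(G,W\setminus\{y\})$ with one copy of the current color of $W$ removed.

Graph colors are defined as before.

**Theorem 2.** *Let $k\ge3$. Then $(k,c)(\le)$-SetWL distinguishes $G_0$ and $G_1$ for every $c\in[k]$, while $(k-1,c)(\le)$-SetWL does not distinguish them for any $c\in[k-1]$.*

For fixed $c$, increasing $k$ never loses a distinguished pair [1, Theorem 5]. Theorem 2 adds that each step from $k-1$ to $k$ gains one.

## 4 Conclusion

We proved the separation of $k$-MultisetWL from $(k-1)$-WL directly from the definitions of the tests. A multiset of $k$ nodes can meet all $k$ parts, and so can detect the total parity through a clique. An aggregation in $(k-1)$-WL holds only $k-2$ nodes fixed, so two parts are free and an odd parity can be moved between them. The conjecture of [1] that $k$-MultisetWL is as expressive as $k$-WL is a separate question, which we do not address.

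## A Appendix

### A.1 Proof of Theorem 1

**Properties of the Graphs**

*Proof of Lemma 1.* (a) The nodes $(i,\emptyset)$, $i\in[k]$, form a clique in $G_0$. A $k$-clique in $G_1$ would contain one node $(i,S_i)$ from each part. By (2), $j\in S_i\iff i\in S_j$, so $\sum_i|S_i|$ is even. This is impossible, since $|S_1|$ is odd and every other $|S_i|$ is even.

(b) Map $(i,S)\mapsto(i,S\triangle\{j\})$ and $(j,T)\mapsto(j,T\triangle\{i\})$, and fix all other pairs. This involution switches the parity in parts $i$ and $j$ only, so it maps $V(G_j)$ onto $V(G_i)$. Between parts $i$ and $j$ it negates both sides of (2), and between any other two parts it changes neither side. Hence it is an isomorphism. $\square$

**Aggregation Preserves Blindness**

*Proof of Lemma 2.* Permuting positions preserves blindness, so it suffices to treat $Af$. Let $\vec u\in V(G_0)^{\ell-1}$ avoid part $i$. We show $Af(G_0,\vec u)=Af(G_i,\vec u)$ by splitting both multisets according to whether $x$ lies in part $i$.

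The nodes $x$ outside part $i$ are the same in both graphs. For each of them $(\vec u,x)$ avoids part $i$, so $f(G_0,\vec u,x)=f(G_i,\vec u,x)$.

For the remaining nodes, let $P_a$ denote part $i$ of $G_a$. Since $\vec u$ has at most $k-2$ entries, it also avoids some part $j\ne i$. Then

$$
\{\!\{f(G_0,\vec u,x)\mid x\in P_0\}\!\}
=\{\!\{f(G_j,\vec u,x)\mid x\in P_j\}\!\}
=\{\!\{f(G_i,\vec u,x)\mid x\in P_i\}\!\}.
$$

The first equality holds by blindness, because $P_0=P_j$ and $(\vec u,x)$ avoids part $j$. The second holds by invariance, because the isomorphism of Lemma 1(b) fixes $\vec u$ and maps $P_j$ onto $P_i$. Thus $Af$ is blind.

Aggregating $\ell$ times gives a blind $0$-ary invariant. The empty tuple avoids part 1, so this nested multiset is the same for $G_0$ and $G_1$. Flattening it gives the last assertion. $\square$

**Main Proof**

*Proof of Theorem 1.* The initial color of a $k$-multiset determines whether it consists of $k$ pairwise adjacent nodes. By Lemma 1(a), such a color occurs in $G_0$ and not in $G_1$. So $k$-MultisetWL distinguishes the two graphs at iteration 0.

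For $(k-1)$-WL, the coloring $wl^{(0)}$ is blind by (B1). Suppose that $wl^{(t)}$ is blind. By Lemma 2, the $r$-th multiset in (1) is a blind invariant of $\vec v$ with its $r$-th entry deleted. Hence $wl^{(t+1)}$ is blind by (B2). So $wl^{(t)}$ is blind for every $t$, and the last assertion of Lemma 2 shows that $G_0$ and $G_1$ have the same graph color at every iteration. $\square$

### A.2 Proof of Theorem 2

A $k$-clique is connected, so it is admissible in $(k,c)(\le)$-SetWL for every $c$. By Lemma 1(a), this test distinguishes $G_0$ and $G_1$ at iteration 0.

Now consider $(k-1,c)(\le)$-SetWL. For $m\in[k-1]$, let $f_m^{(t)}(G,\vec v)$ be the iteration-$t$ color of $\{v_1,\dots,v_m\}$ if these nodes are distinct and form an admissible set. Otherwise let it be a special symbol $\bot$. We show by induction on $t$ that all $f_m^{(t)}$ are blind.

The atomic type determines $f_m^{(0)}$, so the case $t=0$ follows from (B1) and (B2). For the induction step, let $\vec u$ list a set $U$ without repetition. If $|U|\le k-2$, then $N^{(t)}(G,U)$ is $Af^{(t)}_{|U|+1}(G,\vec u)$ with all copies of $\bot$ deleted, and this aggregate is blind by Lemma 2. If $|U|=k-1$, then $N^{(t)}(G,U)$ is empty.

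Hence, for $W=\{v_1,\dots,v_m\}$, each of the four items in Sec. 3.4 is a function of blind invariants of subtuples of $\vec v$. Also, $f_m^{(t+1)}$ equals $\bot$ exactly where $f_m^{(t)}$ does. So $f_m^{(t+1)}$ is blind by (B2).

By Lemma 2, the multiset of all values of $f_m^{(t)}$ is the same in $G_0$ and $G_1$. Apart from copies of $\bot$, it lists the color of each admissible $m$-set exactly $m!$ times. As this holds for every $m\in[k-1]$, the graph colors agree at every iteration. $\square$
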